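\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\PrM}{\mathfrak P}
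\newcommand{\vecv}{\mathbf v}
\newcommand{\ett}{\mathbf 1}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}

\begin{document}

\title{Sequential Systems of Reflected BSDEs and Robust Impulse Control in Finite Horizon: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perninge's existence, uniqueness and representation theorem for systems of reflected backward stochastic differential equations (RBSDEs) that are indexed by impulse controls and have stochastic Lipschitz coefficients. We use only moment, locality and continuity conditions that hold in his setting. Continuity of the barriers, which is the main difficulty, follows from a partition of unity and a hitting time. Two corrections to the original statement are needed. The indices must be controls whose last intervention occurs at a stopping time. Moreover, uniqueness and the representation refer to solutions that are suitably integrable under the associated Girsanov measures. This is automatic when the densities are bounded in $L^{q'}$ for some $q'>2$, and an example shows that uniqueness can fail without it. As an application we recover the solution of the non-Markovian robust impulse control problem, provided that intervening at the horizon is not profitable.
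\end{abstract}

\section{Introduction}
An impulse control is a sequence $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$ of intervention times $\tau_j$ and impulses $\beta_j$ from a compact set $U\subset\R^d$. For Markovian dynamics, optimal impulse controls are described by quasi-variational inequalities~\cite{BL}. Without the Markov property one works with interconnected Snell envelopes or RBSDEs, as in \cite{DHH,JP} and, recently, \cite{HH}. Optimal switching leads to finite systems of RBSDEs~\cite{HZ}. When the whole history of interventions affects the rewards, one equation is needed for each history $v$. This led Perninge~\cite{P} to the system
\begin{align}\label{eq:sys}
\begin{cases}
Y^v_t=\xi^v+\int_t^Tf^v(s,Y^v_s,Z^v_s)ds-\int_t^TZ^v_sdW_s+K^v_T-K^v_t,\quad t\in[0,T],\\
Y^v_t\geq S^v_t:=\sup_{b\in U}\{Y^{v\circ(t,b)}_t-c^v(t,b)\},\quad t\in[0,T],\\
\int_0^T(Y^v_t-S^v_t)dK^v_t=0,
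\end{cases}
\end{align}
where $v\circ(t,b)$ is $v$ followed by one more intervention and the Lipschitz coefficient of $f^v$ in $z$ is an unbounded process. His main result, \cite[Theorem 4.21]{P}, states that \eqref{eq:sys} has a unique solution, that this solution is the value of an impulse control problem, and that it is optimal to intervene whenever the barrier is reached. From it he derives an optimal pair for a robust impulse control problem \cite[Theorem 5.14]{P}.\footnote{All comparisons and numbered references concern the arXiv version \cite{P} of March 2021. We have not compared with the later journal article \cite{Pj}.}

The hard part is to show that $(t,b)\mapsto Y^{v\circ(t,b)}_t$ is continuous. In \cite{P}, Kolmogorov's criterion is applied at every step of a Picard scheme. This calls for H\"older estimates in all the intervention parameters, which rest on conditional bounds for families of essential suprema. The rewards in the application are only locally Lipschitz, so two more passages to the limit are needed there. The later work \cite{P2} treats non-dominated uncertainty by dynamic programming, but for bounded and uniformly continuous data, and does not cover \eqref{eq:sys}.

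Our proof needs no rate of continuity. It rests on two observations.
\begin{itemize}
\item Suppose that $Y^v$ depends on $v$ locally and uniformly continuously in probability. Interpolate finitely many of the processes $Y^{v\circ(t_i,b_i)}$ by a partition of unity, always rounding time upwards. At any stopping time, the error is at most the difference between the values of two nearby controls. A hitting time converts this into uniform convergence, and the limit is the required continuous field (Lemma~\ref{lem:field}).
\item Paste two Picard iterates along the interventions that are optimal for one of them. The two pasted processes have the same driver and pay the same costs. They also end at the same value unless many interventions occur, which is unlikely. A single inequality therefore gives both convergence of the scheme and uniqueness (Proposition~\ref{prop:conv}).
\end{itemize}
The hypotheses are then weak enough to be checked directly in the robust control problem. Apart from textbook stochastic calculus, the only result that we quote in the proof is the existence theorem for a single equation with a deterministic Lipschitz constant \cite{EKPPQ,PP}.

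We prove all the assertions of \cite[Theorem 4.21]{P}, subject to two necessary corrections. First, $v\circ(t,b)$ is an adapted control for all $(t,b)$ only if the last intervention time of $v$ is a stopping time, so we index \eqref{eq:sys} by such $v$. Second, uniqueness among all square integrable solutions is false under the assumptions of \cite{P}, as we show in Section~\ref{sec:example}. The proof in \cite{P} uses an $L^2$-bound under a Girsanov measure, which square integrability under $\Prob$ does not provide. We therefore require a bound of this kind, with any exponent $r>1$, of the solutions considered (Definition~\ref{def:adm}). The solution that we construct has moments of all orders and satisfies this bound.

Several ingredients are borrowed. Iteration over the number of interventions is used in \cite{DHH,JP,P}, and the bound on that number through the minimal cost in \cite{P,P2}. Linearization by a change of measure is classical \cite{EPQ}, and truncation of the Lipschitz coefficient follows \cite{EHO,P}. Testing path properties along stopping times is the idea behind the aggregation theorems of \cite{DL} and Aldous' criterion \cite{Al}. Related results on projections of random fields are in \cite{KP}, and upward rounding of intervention times is also used in \cite{P2}.

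Section~\ref{sec:prel} fixes notation and Section~\ref{sec:single} treats a single RBSDE. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:seq}. Section~\ref{sec:robust} contains the application.

\section{Preliminaries}\label{sec:prel}
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mcF,\Prob)$, with augmented natural filtration $(\mcF_t)_{0\le t\le T}$ and $\mcF=\mcF_T$. Relations between random variables hold a.s., and relations between drivers hold $dt\otimes d\Prob$-a.e. The constant $C$ may change from line to line. We use the following notation:
\begin{itemize}
\item $\mcT$ is the set of stopping times with values in $[0,T]$. An \emph{intervention} is a pair $(\tau,\beta)$ with $\tau\in\mcT$ and $\beta$ an $\mcF_\tau$-measurable, $U$-valued random variable. The set of interventions is $\mcI$.
\item $\mcU^f$ is the set of random finite sequences $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$, with $0\le\tau_1\le\cdots\le\tau_N\le T$ and $\beta_j\in U$, such that for every $t$ the part $u(t)$ formed by the pairs with $\tau_j\le t$ is $\mcF_t$-measurable. We fix $b_0\in U$ and put $(\tau_j,\beta_j):=(T,b_0)$ for $j>N$, so that $(\tau_j,\beta_j)\in\mcI$ for all $j\geq1$. The subset on which $\tau_1\ge t$ is $\mcU^f_t$.
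\item $\bar\tau(u):=\tau_N$, with $\bar\tau(u):=0$ if $N=0$, and $\mcV:=\{v\in\mcU^f:\bar\tau(v)\in\mcT\}$. The concatenation $v\circ u$ appends the pairs $(\tau_j\vee\bar\tau(v),\beta_j)_{j\le N}$ of $u$ to $v$.
\item For sequences in $\mcV$, we write $v^n\approx w^n$ if $v^n$ and $w^n$ have the same number $N^n$ of interventions, $(N^n)$ is tight, and the Euclidean distance between $v^n$ and $w^n$ tends to $0$ in probability.
\item $\mcC$ is the set of real random fields $h$ on $[0,T]\times U$ with continuous paths such that $h(t,b)$ is $\mcF_t$-measurable. For a field or a process, $|h|_\infty$ is the pathwise supremum of $|h|$. The norm of $L^p(\Prob)$ is $\|\cdot\|_p$.
\item $\mcS^2$ (resp.\ $\mcS^2_l$) is the space of adapted continuous (resp.\ c\`agl\`ad) processes $Y$ with $|Y|_\infty\in L^2(\Prob)$, and $\mcH^2$ is the space of progressively measurable, $\R^d$-valued $Z$ with $\E\int_0^T|Z_s|^2ds<\infty$.
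\item A collection of random variables is \emph{tame} if it is bounded in $L^p(\Prob)$ for every $p<\infty$. Sums and products of tame collections are tame. A tame sequence that converges in probability converges in every $L^p$.
\item For progressively measurable $\zeta$, we put $\mcE(\zeta*W)_t:=\exp(\int_0^t\zeta_sdW_s-\frac12\int_0^t|\zeta_s|^2ds)$ and $W^\zeta:=W-\int_0^\cdot\zeta_sds$. If $\mcE(\zeta*W)_T$ has mean one, it is the density of a probability measure $\Q^\zeta$.
\end{itemize}

\begin{rem}
The part of $v\circ u$ in $[0,t]$ is determined by $v(t)$, $u(t)$ and the event $\{\bar\tau(v)\le t\}$. Hence $v\circ u\in\mcU^f$ and $v\circ(\tau,\beta)\in\mcV$ whenever $v\in\mcV$. Conversely, $\{\bar\tau(v)\le t\}$ is the event that $v\circ(0,b)$ has more interventions in $[0,t]$ than $v$. So if $v$ and $v\circ(0,b)$ both belong to $\mcU^f$, then $v\in\mcV$. Thus $\mcV$ is the largest subset of $\mcU^f$ that can index \eqref{eq:sys}.
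\end{rem}

The next definition corresponds to Definitions 2.1--2.3 of \cite{P}.

\begin{defn}\label{def:sol}
A family of continuous adapted processes $(Y^v)_{v\in\mcV}$ is \emph{consistent} if for each $v$ there is an $h^v\in\mcC$ such that
\begin{align}\label{eq:cons}
h^v(\tau,\beta)=Y^{v\circ(\tau,\beta)}_\tau\quad\text{for every }(\tau,\beta)\in\mcI,
\end{align}
and these random variables have moments of all orders. A \emph{solution} to \eqref{eq:sys} is a family $(Y^v,Z^v,K^v)_{v\in\mcV}$ in $\mcS^2\times\mcH^2\times\mcS^2$ such that $(Y^v)$ is consistent and bounded in $\mcS^2$, each $K^v$ is non-decreasing with $K^v_0=0$, and \eqref{eq:sys} holds with $h^v(t,b)$ as the version of $Y^{v\circ(t,b)}_t$.
\end{defn}

The following lemma lets us estimate suprema one intervention at a time. It applies in particular to continuous adapted processes.

\begin{lem}\label{lem:hit}
For $h\in\mcC$ and $\lambda>0$ there is a $(\tau,\beta)\in\mcI$ with $\{|h|_\infty\ge\lambda\}=\{|h(\tau,\beta)|\ge\lambda\}$. Consequently:
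\begin{enumerate}[a)]
\item If the variables $h_i(\tau,\beta)$, indexed by $i$ and $(\tau,\beta)\in\mcI$, are tame, then so are the $|h_i|_\infty$.
\item If $h_n(\tau_n,\beta_n)\to0$ in probability for every sequence in $\mcI$, then $|h_n|_\infty\to0$ in probability.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Take $\tau:=\inf\{t:\max_b|h(t,b)|\ge\lambda\}\wedge T$ and let $\beta$ be the lexicographically smallest maximizer of $|h(\tau,\cdot)|$. Both a) and b) are statements about tail probabilities, so they follow.\qed

\subsection{The classical existence result}
We call $f:[0,T]\times\Omega\times\R\times\R^d\to\R$ an \emph{$L$-driver} if it is progressively measurable for fixed $(y,z)$ and
\begin{align*}
|f(t,y,z)-f(t,y',z')|\le k_f|y-y'|+L_t|z-z'|.
\end{align*}
The constant $k_f$ is fixed throughout. Given a continuous adapted barrier $S$ with $S_T\le\xi$, the RBSDE with parameters $(\xi,f,S)$ is
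\begin{align}\label{eq:rbsde}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\qquad Y\ge S,\qquad\int_0^T(Y_t-S_t)dK_t=0,
\end{align}
where $(Y,Z,K)\in\mcS^2\times\mcH^2\times\mcS^2$ and $K$ is non-decreasing with $K_0=0$.

\begin{thm}[\cite{EKPPQ,PP}]\label{thm:classical}
If $L$ is bounded and $\E[|\xi|^2+\int_0^T|f(s,0,0)|^2ds+|S^+|_\infty^2]<\infty$, then \eqref{eq:rbsde} has a unique solution. The same holds for the equation without barrier, in which $K=0$.
\end{thm}

\section{A single reflected BSDE with stochastic Lipschitz coefficient}\label{sec:single}
We fix a set $\mcL$ of non-negative, non-decreasing, adapted c\`adl\`ag processes with the following property.

\begin{ass}\label{ass:L}
The collection $(L_T)_{L\in\mcL}$ is tame, and there are $q'>1$ and $C$ such that
\begin{align*}
\E[\mcE(\zeta*W)_T]=1\quad\text{and}\quad\E\big[\mcE(\zeta*W)_T^{q'}+\mcE(\zeta*W)_T^{1-q'}\big]\le C
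\end{align*}
whenever $\zeta$ is progressively measurable and $|\zeta|\le L$ for some $L\in\mcL$.
\end{ass}

Let $\PrM$ be the set of the corresponding measures $\Q^\zeta$, and let $q:=q'/(q'-1)$. Adding the processes $L\wedge m$ to $\mcL$ affects neither the assumption nor $\PrM$. H\"older's inequality gives, uniformly in $\Q\in\PrM$ and $\eta\ge0$,
\begin{align}\label{eq:holder}
\E^\Q[\eta]\le C\,\E[\eta^q]^{1/q}\qquad\text{and}\qquad\E[\eta]\le C\,\E^\Q[\eta^q]^{1/q}.
\end{align}
Together with Jensen's inequality this yields, for $p\geq1$ and uniformly in $\theta\in\mcT$,
\begin{align}\label{eq:cond}
\big\|\E^\Q[\eta|\mcF_\theta]\big\|_p\le C\|\eta\|_{pq^2}.
\end{align}
Thus tameness and convergence in probability are unaffected by changes of measure within $\PrM$, and we need not keep track of exponents. Every comparison argument below is an instance of the next lemma.

\begin{lem}\label{lem:comp}
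Let $\theta\le\tau$ be in $\mcT$, let $L\in\mcL$, and suppose that
\begin{align*}
R_t=x-\int_\theta^tg_sds+\int_\theta^tV_sdW_s+I_t,\qquad g_t\le k_f|R_t|+L_t|V_t|+\eta_t,\qquad t\in[\theta,\tau].
\end{align*}
Here $x$ is $\mcF_\theta$-measurable, $\eta\ge0$, and $I$ is adapted, c\`adl\`ag and non-decreasing with $I_\theta\ge0$. Put $\zeta:=\ett_{[\theta,\tau]}LV/|V|$, with $0/0:=0$, and $\Q:=\Q^\zeta\in\PrM$. If $|R|_\infty$ is $\Q$-integrable, then
\begin{align*}
x+e^{-k_fT}\E^\Q[I_\tau|\mcF_\theta]\le e^{k_fT}\E^\Q\Big[R_\tau^++\int_\theta^\tau\eta_sds\Big|\mcF_\theta\Big].
\end{align*}
\end{lem}

\noindent\emph{Proof.} Let $e_t:=\exp(k_f\int_\theta^t{\rm sgn}(R_s)ds)$ and $M_t:=\int_\theta^te_sV_sdW^\zeta_s$. Then
\begin{align*}
e_tR_t=x+\int_\theta^te_s(k_f|R_s|+L_s|V_s|-g_s)ds+M_t+I_\theta+\int_{(\theta,t]}e_sdI_s,
\end{align*}
so that $x+M_t+e^{-k_fT}I_t\le e^{k_fT}(R_t^++\int_\theta^t\eta_sds)$. Stop when $|M|$ reaches $m$, take conditional expectations under $\Q$, and let $m\to\infty$ using monotone and dominated convergence.\qed

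\begin{lem}\label{lem:energy}
Consider a collection of processes of the form
\begin{align*}
R_t=x-\int_\theta^tf(s,R_s,V_s)ds+\int_\theta^tV_sdW_s\pm I_t,\qquad t\in[\theta,T],
\end{align*}
with $x$ and $I$ as above and $f$ an $L$-driver for some $L\in\mcL$. If $|x|+|R|_\infty+\int_\theta^T|f(s,0,0)|ds$ is tame, then so are $\int_\theta^T|V_s|^2ds$ and $I_T$.
\end{lem}

\noindent\emph{Proof.} Write $f(s,R_s,V_s)=f(s,R_s,0)+\zeta_s\cdot V_s$ with $|\zeta|\le L$, and let $M:=\int_\theta^\cdot V_sdW^\zeta_s$. Then
\[
\tilde R:=R+\int_\theta^\cdot f(s,R_s,0)ds=x+M\pm I,
\]
and $\varrho:=|x|+|\tilde R|_\infty$ is tame. Since $I\le\varrho+|M|$, It\^o's formula for $\tilde R^2$ gives
\begin{align*}
\langle M\rangle_t\le3\varrho^2+2\varrho|M_t|+2\Big|\int_\theta^t\tilde R_sdM_s\Big|.
\end{align*}
Stop when $\langle M\rangle$ reaches a given level. Let $\mu$ and $\nu$ be the norms in $L^{2p}(\Q^\zeta)$ of $\langle M\rangle^{1/2}$ at that time and of $\varrho$. The Burkholder--Davis--Gundy (BDG) inequality gives $\mu^2\le C(\nu^2+\nu\mu)$, so $\mu\le C\nu$. Letting the level increase, we obtain bounds for all moments of $\langle M\rangle_T$, $M_T$ and $I_T$ under $\Q^\zeta$. Now apply \eqref{eq:holder}.\qed\\

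We measure the distance between two sets of parameters after time $\theta$ by the random variable
\begin{align*}
\Delta_\theta:=|\xi-\xi'|+\sup_{t\in[\theta,T]}|S_t-S'_t|+[f-f']_\theta,\qquad\text{where}\quad[f]_\theta^2:=\int_\theta^T\sup_{y,z}\frac{|f(s,y,z)|^2}{(1+|y|+|z|)^2}ds.
\end{align*}

\begin{prop}\label{prop:single}
Consider a collection of parameters $(\xi,f,S)$ such that each $f$ is an $L$-driver for some $L\in\mcL$ and $|\xi|+\int_0^T|f(s,0,0)|^2ds+|S^+|_\infty$ is tame. Each equation \eqref{eq:rbsde} has exactly one solution for which $|Y|_\infty$ has moments of all orders, and the collection $|Y|_\infty+\int_0^T|Z_s|^2ds+K_T$ is tame. Moreover, for pairs of such solutions:
\begin{enumerate}[a)]
\item If $\Delta_\theta=0$ on $B\in\mcF_\theta$, then $Y_\theta=Y'_\theta$ on $B$.
\item If $\Delta_0\to0$ in probability along a sequence of pairs, then $|Y-Y'|_\infty\to0$ in every $L^p$.
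\end{enumerate}
The same holds for equations without barrier, with the terms containing $S$ omitted.
\end{prop}

\noindent\emph{Proof.} For $\theta\in\mcT$ let $\tau:=\inf\{t\ge\theta:Y_t=S_t\}\wedge T$, or $\tau:=T$ if there is no barrier. Then $K$ is constant on $[\theta,\tau]$.

\emph{Stability.} Suppose that we have solutions for which $|Y|_\infty$ is tame. By Lemma~\ref{lem:energy}, so are $\int_0^T|Z_s|^2ds$ and $K_T$. Lemma~\ref{lem:comp}, with $R=Y-Y'$ and $I=K'-K'_\theta$, gives
\begin{align*}
Y_\theta-Y'_\theta\le C\,\E^\Q\Big[(Y_\tau-Y'_\tau)^++\int_\theta^T|f-f'|(s,Y'_s,Z'_s)ds\Big|\mcF_\theta\Big].
\end{align*}
The variable inside the expectation is tame. On $\{\tau<T\}$ we have $Y_\tau-Y'_\tau\le S_\tau-S'_\tau$, so by the Cauchy--Schwarz inequality this variable is also at most $\Delta_\theta$ times a tame factor. Exchanging the two solutions, we obtain a), and hence uniqueness. Assertion b) follows from \eqref{eq:cond} and Lemma~\ref{lem:hit}.

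\emph{Existence.} Theorem~\ref{thm:classical} gives a solution $(Y^m,Z^m,K^m)$ for the $(L\wedge m)$-driver $f^m:=\ett_{\{L\le m\}}f$. For bounded $\zeta$ the density of $\Q^\zeta$ is square integrable. We may therefore apply Lemma~\ref{lem:comp} to $Y^m$ on $[\theta,\tau]$ and to $-Y^m$ on $[\theta,T]$. It bounds each of $Y^m_\theta$ and $-Y^m_\theta$ by an expression of the form
\begin{align*}
C\,\E^\Q\Big[|\xi|+|S^+|_\infty+\int_0^T|f(s,0,0)|ds\Big|\mcF_\theta\Big],\qquad\Q\in\PrM.
\end{align*}
By \eqref{eq:cond} and Lemmas~\ref{lem:hit} and~\ref{lem:energy}, $|Y^m|_\infty+\int_0^T|Z^m_s|^2ds+K^m_T$ is tame, jointly in $m$ and the parameters. Since $f^m=f^n$ on $\{L_T\le m\wedge n\}$, the first step shows that $|Y^m-Y^n|_\infty\to0$ in every $L^p$. It\^o's formula then gives
\begin{align*}
\E\int_0^T|Z^m_s-Z^n_s|^2ds\le2\E\Big[|Y^m-Y^n|_\infty\sum_{i\in\{m,n\}}\Big(K^i_T+\int_0^T|f(s,Y^i_s,Z^i_s)|ds\Big)\Big]\to0.
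\end{align*}
By the equation, $K^m$ also converges uniformly in probability. Along a subsequence, $Y^m$ and $K^m$ converge uniformly a.s., so all three conditions in \eqref{eq:rbsde} pass to the limit. Tameness is preserved by Fatou's lemma.\qed

\section{The sequential system in finite horizon}\label{sec:seq}

\subsection{Assumptions}
For each $u\in\mcU^f$ we are given a random variable $\xi^u$ and an $L^u$-driver $f^u$, and for each $v\in\mcV$ a cost $c^v\in\mcC$. Throughout this section we assume the following.

\begin{ass}\label{ass:main}
\begin{enumerate}[(i)]
\item\label{a:L} The set $\mcL:=\{L^u:u\in\mcU^f\}$ satisfies Assumption~\ref{ass:L}.
\item\label{a:tame} The variables $G^u:=|\xi^u|+(\int_0^T|f^u(s,0,0)|^2ds)^{1/2}$, $u\in\mcU^f$, are tame.
\item\label{a:cost} There is a $\delta>0$ with $c^v\ge\delta$ for all $v$, and $\xi^v\ge\xi^{v\circ(T,\beta)}-c^v(T,\beta)$ whenever $(T,\beta)\in\mcI$.
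\item\label{a:loc} We have $\xi^u=\xi^{u'}$ on $\{u=u'\}$ and $f^u(t,\cdot)=f^{u'}(t,\cdot)$ on $\{u(t)=u'(t)\}$. If $\tau\in\mcT$ and $v=v'$ on $B\in\mcF_\tau$, then $c^v(\tau,\cdot)=c^{v'}(\tau,\cdot)$ on $B$.
\item\label{a:cont} If $v^n\approx w^n$, then $|\xi^{v^n}-\xi^{w^n}|+[f^{v^n}-f^{w^n}]_0+|c^{v^n}-c^{w^n}|_\infty\to0$ in probability.
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:compare}
This covers the setting of \cite[Assumption 4.4]{P}, whose notation we use in this remark. The moment bounds there, at $t=0$ and $v=\emptyset$, show that $L^u_T$ and $G^u$ are tame. The rest of (\ref{a:L}) follows from \cite[Definition 4.2.i)]{P}: use Novikov's criterion, and apply the bound on exponentials to the pairs $(\Prob,\zeta)$ and $(\Q^\zeta,-\zeta)$. Condition (\ref{a:cost}) is assumed there as well.

The data in \cite{P} are random fields indexed by deterministic sequences $\vecv$, into which controls are substituted. Together with the causality of $f$, this gives (\ref{a:loc}). For sequences of a fixed length, $\xi^\vecv$ is a.s.\ continuous in $\vecv$, and $[f^\vecv-f^{\vecv'}]_0^2\le4\int_0^T|\Lambda_s^{\vecv',\vecv,\emptyset}|^2ds$, where the right side is a.s.\ continuous and vanishes on the diagonal. The condition on the costs, with $u=(t,b)$, gives for every $p$ a $p'$ with $\E[|c^\vecv-c^{\vecv'}|_\infty^{p'}]\le C|\vecv-\vecv'|^p$. Hence $\vecv\mapsto c^\vecv$ has a continuous version. As in \cite[proof of Proposition 4.14]{P}, controls are substituted into this version. The sequences of a fixed length form a compact set, so pathwise uniform continuity and tightness of $(N^n)$ give (\ref{a:cont}).
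\end{rem}

\begin{defn}\label{def:adm}
A collection of processes $(Y^i)$ is \emph{admissible} if, for some $r>1$,
\begin{align*}
\sup_i\sup_{\Q\in\PrM}\E^\Q\big[|Y^i|_\infty^r\big]<\infty.
\end{align*}
A solution to \eqref{eq:sys} is admissible if $(Y^v)_{v\in\mcV}$ is.
\end{defn}

By \eqref{eq:holder}, it suffices that $|Y^i|_\infty$ be bounded in $L^p(\Prob)$ for some $p>q$. In particular, every solution is admissible when $q'>2$.

\subsection{The approximating sequence}
We carry out the iteration in the following class.

\begin{defn}
A family $(Y^v)_{v\in\mcV}$ of continuous adapted processes is \emph{regular} if:
\begin{enumerate}[(R1)]
\item $Y^v_T=\xi^v$, and $(|Y^v|_\infty)_{v\in\mcV}$ is tame;
\item $Y^v_\tau=Y^{v'}_\tau$ on $B$, whenever $\tau\in\mcT$ and $v=v'$ on $B\in\mcF_\tau$;
\item $|Y^{v^n}-Y^{w^n}|_\infty\to0$ in probability, whenever $v^n\approx w^n$.
\end{enumerate}
\end{defn}

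\begin{lem}\label{lem:field}
Every regular family is consistent.
\end{lem}

\noindent\emph{Proof.} Fix $v\in\mcV$. For $n\ge1$, take a finite continuous partition of unity $(\varphi_i)$ on $[0,T]\times U$ whose supports have diameter at most $1/n$. Let $(t_i,b_i)$ be a point of the support of $\varphi_i$ with largest time coordinate, and define $h_n\in\mcC$ by
\begin{align*}
h_n(t,b):=\sum_i\varphi_i(t,b)\,Y_t^{v\circ(t_i,b_i)}.
\end{align*}
Let $(\tau,\beta)\in\mcI$. Among the $i$ with $\varphi_i(\tau,\beta)>0$, let $\iota$ be the first that maximizes $|Y_\tau^{v\circ(t_i,b_i)}-Y_\tau^{v\circ(\tau,\beta)}|$. Then $\iota$ is $\mcF_\tau$-measurable and $t_\iota\ge\tau$. Hence $(t_\iota,b_\iota)$ is an intervention, and it lies within $1/n$ of $(\tau,\beta)$. Applying (R2) on each event $\{\iota=i\}$, we get
\begin{align*}
\big|h_n(\tau,\beta)-Y_\tau^{v\circ(\tau,\beta)}\big|\le\big|Y^{v\circ(t_\iota,b_\iota)}-Y^{v\circ(\tau,\beta)}\big|_\infty.
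\end{align*}
By (R3) the right side tends to $0$ in probability, even if $(\tau,\beta)$ varies with $n$. The convergence is therefore uniform over $\mcI$, and Lemma~\ref{lem:hit} shows that $|h_n-h_m|_\infty\to0$ in probability as $m,n\to\infty$. The limit $h^v$ belongs to $\mcC$ and satisfies \eqref{eq:cons}. The moment condition holds by (R1).\qed\\

Let $Y$ be regular. The barrier $S^v_t:=\max_b\{h^v(t,b)-c^v(t,b)\}$ is then continuous and adapted, and $S^v_T\le\xi^v$ by Assumption~\ref{ass:main}.(\ref{a:cost}). Moreover, $(S^v)^+\le|h^v|_\infty$, which is tame by (R1), \eqref{eq:cons} and Lemma~\ref{lem:hit}. So Proposition~\ref{prop:single} applies to the parameters $(\xi^v,f^v,S^v)_{v\in\mcV}$. We denote the first components of the solutions by $\Phi(Y)^v$.

\begin{prop}\label{prop:Phi}
If $Y$ is regular, then so is $\Phi(Y)$.
\end{prop}

\noindent\emph{Proof.} Property (R1) is part of Proposition~\ref{prop:single}. Suppose that $v=v'$ on $B\in\mcF_\theta$. For every $(t,b)$, (R2) and Assumption~\ref{ass:main}.(\ref{a:loc}) show that $h^v-c^v$ and $h^{v'}-c^{v'}$ agree at $(t\vee\theta,b)$ on $B$. By continuity the two barriers agree after $\theta$ on $B$. Thus $\Delta_\theta=0$ on $B$, and Proposition~\ref{prop:single}.a) gives (R2).

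If $v^n\approx w^n$, then $v^n\circ(\tau_n,\beta_n)\approx w^n\circ(\tau_n,\beta_n)$ for every sequence in $\mcI$. By (R3), \eqref{eq:cons} and Lemma~\ref{lem:hit}, $|h^{v^n}-h^{w^n}|_\infty\to0$ in probability. Assumption~\ref{ass:main}.(\ref{a:cont}) and Proposition~\ref{prop:single}.b) now give (R3).\qed\\

The family $Y^{v,0}_t:=\E[\xi^v|\mcF_t]$ is regular by Assumption~\ref{ass:main} and Doob's inequality. We can therefore define regular families $Y^{\cdot,k}:=\Phi(Y^{\cdot,k-1})$ for $k\ge1$, with accompanying processes $Z^{v,k}$ and $K^{v,k}$.

\subsection{Convergence of the scheme and uniqueness}
To treat both questions at once we also allow $k=\infty$, with $\infty-j=\infty$. In that case $(Y^{v,\infty},Z^{v,\infty},K^{v,\infty})$ denotes a fixed admissible solution, if there is one, and constants may depend on it. We write $h^{v,k}$ for the fields of $Y^{\cdot,k}$.

Fix $v\in\mcV$, $\theta\in\mcT$, a finite $n$ with $1\le n\le k$, and interventions $(\tau_j,\beta_j)_{j=1}^n$ with $\theta=:\tau_0\le\tau_1\le\cdots\le\tau_n$. Put
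\begin{align}\label{eq:vj}
v_0:=v,\qquad v_j:=v_{j-1}\circ(\tau_j,\beta_j),\qquad c_j:=c^{v_{j-1}}(\tau_j,\beta_j).
\end{align}
Let $u_n\in\mcU^f$ consist of those of the $n$ interventions for which $\tau_j<T$, and let $j(t)$ count the interventions of $u_n$ in $[0,t]$. For $t\in[\theta,\tau_n]$ we paste the processes by setting, on $\{j(t)=j\}$,
\begin{align*}
\tilde Y^k_t:=Y^{v_j,k-j}_t,\qquad\tilde Z^k_t:=Z^{v_j,k-j}_t\quad(t<\tau_n),\qquad\Sigma_t:=c_1+\cdots+c_j.
\end{align*}
By Assumption~\ref{ass:main}.(\ref{a:loc}), $f^{v_j}=f^{v_n}$ on $[\tau_j,\tau_{j+1})$. Adding the equations on these intervals gives
\begin{align}
\tilde Y^k_t&=Y^{v,k}_\theta-\int_\theta^tf^{v_n}(s,\tilde Y^k_s,\tilde Z^k_s)ds+\int_\theta^t\tilde Z^k_sdW_s+\Sigma_t-I^k_t,\label{eq:paste}\\
\tilde Y^k_{\tau_n}&=\ett_{\{\tau_n<T\}}Y^{v_n,k-n}_{\tau_n}+\ett_{\{\tau_n=T\}}\xi^{v\circ u_n},\label{eq:end}
\end{align}
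where
\begin{align*}
I^k_t:=\sum_{j=0}^{n-1}\big(K^{v_j,k-j}_{t\wedge\tau_{j+1}}-K^{v_j,k-j}_{t\wedge\tau_j}\big)+\sum_{j=1}^{j(t)}\big(Y^{v_{j-1},k-j+1}_{\tau_j}-Y^{v_j,k-j}_{\tau_j}+c_j\big).
\end{align*}
The terms of the second sum are non-negative by \eqref{eq:cons} and the barrier condition, so $I^k$ is non-negative and non-decreasing. Also, $|\tilde Y^k|_\infty\le\sum_{j=0}^n|Y^{v_j,k-j}|_\infty$ is integrable under every $\Q\in\PrM$.

We call the interventions \emph{$k$-greedy} if, for $j=1,\ldots,n$,
\begin{align}\label{eq:greedy}
\tau_j=\inf\Big\{t\ge\tau_{j-1}:Y^{v_{j-1},k-j+1}_t=\max_{b\in U}\{h^{v_{j-1},k-j}(t,b)-c^{v_{j-1}}(t,b)\}\Big\}\wedge T,
\end{align}
and $\beta_j$ is an $\mcF_{\tau_j}$-measurable maximizer at $t=\tau_j$, replaced by $b_0$ when $\tau_j=T$. For such interventions both sums vanish, so that $I^k=0$.

\begin{lem}\label{lem:count}
The collection $\{|Y^{v,k}|_\infty:v\in\mcV,\,k<\infty\}$ is tame. Moreover, $k$-greedy interventions satisfy $\Prob[\tau_n<T]\le Cn^{-1/q}$, where $C$ does not depend on $v$, $\theta$, $n$ or $k\in\{n,n+1,\ldots,\infty\}$.
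\end{lem}

\noindent\emph{Proof.} Take $k$-greedy interventions and apply Lemma~\ref{lem:comp} to \eqref{eq:paste}, with $I=\Sigma$ and $\eta=|f^{v_n}(\cdot,0,0)|$. Since $\Sigma_{\tau_n}\ge\delta n$ on $\{\tau_n<T\}$, we get
\begin{align}\label{eq:count}
Y^{v,k}_\theta+e^{-k_fT}\delta n\,\Q[\tau_n<T|\mcF_\theta]\le C\,\E^\Q\big[|Y^{v_n,k-n}|_\infty+G^{v\circ u_n}+G^{v_n}\big|\mcF_\theta\big].
\end{align}
For $n=k<\infty$, the only iterate on the right is $Y^{\cdot,0}$. By \eqref{eq:cond}, the variables $(Y^{v,k}_\theta)^+$ are then tame, jointly in $v$, $k$ and $\theta$. By \eqref{eq:cons} and Lemma~\ref{lem:hit}, so are the $|(h^{v,k})^+|_\infty$, and Proposition~\ref{prop:single} gives the first claim. For general $n\le k$, taking $\Q$-expectations in \eqref{eq:count} now yields $\Q[\tau_n<T]\le C/n$. The second claim follows from \eqref{eq:holder}.\qed

\begin{prop}\label{prop:conv}
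The system \eqref{eq:sys} has exactly one admissible solution. Its first component $(Y^v)$ is regular, and $\int_0^T|Z^v_s|^2ds+K^v_T$ is tame.
\end{prop}

\noindent\emph{Proof.} Let $k,l\in\{n,n+1,\ldots,\infty\}$, and form both $\tilde Y^k$ and $\tilde Y^l$ along the same $n$ interventions, chosen $k$-greedy. The costs cancel in the difference. By \eqref{eq:end}, so do the final values on $\{\tau_n=T\}$. Lemma~\ref{lem:comp}, with $R=\tilde Y^k-\tilde Y^l$, $I=I^l$ and $\eta=0$, therefore gives a $\Q\in\PrM$ such that
\begin{align}\label{eq:key}
\E^\Q\big[(Y^{v,k}_\theta-Y^{v,l}_\theta)^+\big]\le C\,\E^\Q\Big[\ett_{\{\tau_n<T\}}\big(|Y^{v_n,k-n}|_\infty+|Y^{v_n,l-n}|_\infty\big)\Big]\le C\,\Q[\tau_n<T]^{1-1/r}.
\end{align}
The last step is H\"older's inequality, with $r>1$ as in Definition~\ref{def:adm}. By Lemma~\ref{lem:count} and \eqref{eq:holder}, the right side tends to $0$ as $n\to\infty$, uniformly in $v,\theta,k,l$. We apply Markov's inequality, return to $\Prob$ by \eqref{eq:holder}, exchange $k$ and $l$, and use Lemma~\ref{lem:hit}. This gives
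\begin{align}\label{eq:cauchy}
\lim_{n\to\infty}\ \sup_{k,l\ge n}\ \sup_{v\in\mcV}\ \Prob\big[|Y^{v,k}-Y^{v,l}|_\infty\ge\varepsilon\big]=0\qquad\text{for every }\varepsilon>0.
\end{align}

Taking $k$ and $l$ finite, we find continuous adapted $Y^v$ with $|Y^{v,k}-Y^v|_\infty\to0$ in probability, uniformly in $v$. The family $Y$ is regular: (R1) follows from Lemma~\ref{lem:count} and Fatou's lemma, (R2) passes to the limit, and so does (R3) because the convergence is uniform in $v$. This uniformity, together with \eqref{eq:cons} and Lemma~\ref{lem:hit}, also gives $|h^{v,k}-h^v|_\infty\to0$ in probability. By Proposition~\ref{prop:single}.b), $Y^{v,k+1}\to\Phi(Y)^v$. Hence $Y=\Phi(Y)$, and Proposition~\ref{prop:single} provides $(Z^v,K^v)$ with the stated bounds. This is an admissible solution.

Taking $l=\infty$ in \eqref{eq:cauchy} shows that every admissible solution has first component $Y$. The martingale part of $Y^v$ determines $Z^v$, and the equation then determines $K^v$.\qed

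\subsection{Representation by a verification argument}
For $v\in\mcV$ and $u\in\mcU^f$, define $c_j$ by \eqref{eq:vj} and note that $v_{j-1}$ is $v$ followed by the first $j-1$ interventions of $u$ on $\{j\le N\}$. Following \cite[Definition 4.8]{P}, we consider the equation
\begin{align}\label{eq:U}
U_s=\xi^{v\circ u}+\int_s^Tf^{v\circ u}(\rho,U_\rho,V_\rho)d\rho-\int_s^TV_\rho dW_\rho-\sum_{j=1}^N\ett_{\{\tau_j\ge s\}}c_j,\qquad s\in[0,T].
\end{align}
It has at most one solution in $\mcS^2_l\times\mcH^2$ with admissible first component, by Lemma~\ref{lem:comp} applied to the difference of two solutions. We denote this component by $U^{v,u}$, and put $U^{v,u}\equiv-\infty$ if there is no such solution.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, the system \eqref{eq:sys} has a unique admissible solution $(Y^v,Z^v,K^v)_{v\in\mcV}$. All moments of $|Y^v|_\infty$, $\int_0^T|Z^v_s|^2ds$ and $K^v_T$ are bounded uniformly in $v$. For $v\in\mcV$ and $t\in[0,T]$,
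\begin{align*}
Y^v_t=\esssup_{u\in\mcU^f_t}U^{v,u}_t=U^{v,u^*}_t.
\end{align*}
Here $u^*=(\tau^*_1,\ldots,\tau^*_{N^*};\beta^*_1,\ldots,\beta^*_{N^*})\in\mcU^f_t$ is defined from $\tau^*_0:=t$ and $v_0:=v$ by:
\begin{itemize}
\item $\tau^*_j:=\inf\{s\ge\tau^*_{j-1}:Y^{v_{j-1}}_s=S^{v_{j-1}}_s\}\wedge T$;
\item $\beta^*_j$ is any $\mcF_{\tau^*_j}$-measurable maximizer of $(h^{v_{j-1}}-c^{v_{j-1}})(\tau^*_j,\cdot)$, replaced by $b_0$ when $\tau_j^*=T$;
\item $v_j:=v_{j-1}\circ(\tau^*_j,\beta^*_j)$ and $N^*:=\#\{j\ge1:\tau^*_j<T\}$.
\end{itemize}
If $q'>2$, admissibility is automatic, both for \eqref{eq:sys} and for \eqref{eq:U}.
\end{thm}

\noindent\emph{Proof.} In view of Proposition~\ref{prop:conv} and the comment after Definition~\ref{def:adm}, only the representation remains. We paste with $k=\infty$ and $\theta=t$, and drop the index $k$.

\emph{No control does better.} Let $u\in\mcU^f_t$ be such that \eqref{eq:U} has an admissible solution $(U^{v,u},V)$. Paste along $(\tau_j,\beta_j)_{j\le n}$ and put, for $s\in[t,\tau_n]$,
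\begin{align*}
\tilde U_s:=U^{v,u}_t-\int_t^sf^{v_n}(\rho,U^{v,u}_\rho,V_\rho)d\rho+\int_t^sV_\rho dW_\rho+\Sigma_s.
\end{align*}
Since $f^{v_n}=f^{v\circ u}$ before $\tau_n$, we have $\tilde U_s=U^{v,u}_s$ except at the times $\tau_j<T$, where $U^{v,u}_s\le\tilde U_s\le U^{v,u}_{s+}$. On $\{\tau_n=T\}$, parts (\ref{a:cost}) and (\ref{a:loc}) of Assumption~\ref{ass:main}, applied to each intervention at time $T$, give
\begin{align*}
\tilde U_T=\xi^{v\circ u}-\sum_{j=1}^N\ett_{\{\tau_j=T\}}c_j\le\xi^{v\circ u_n}=\tilde Y_T.
\end{align*}
As in \eqref{eq:key}, Lemma~\ref{lem:comp} with $R=\tilde U-\tilde Y$ gives a $\Q_n\in\PrM$ with
\[
\E^{\Q_n}\big[(U^{v,u}_t-Y^v_t)^+\big]\le C\,\Q_n[\tau_n<T]^{1-1/r}.
\]
Since $N$ is finite, $\Prob[\tau_n<T]\to0$, and \eqref{eq:holder} yields $U^{v,u}_t\le Y^v_t$.

\emph{The control $u^*$ attains the value.} Its interventions are $\infty$-greedy, so $\Prob[N^*\ge n]\le Cn^{-1/q}$ by Lemma~\ref{lem:count}. Hence $u^*\in\mcU^f_t$, and we can paste along all its interventions. This gives \eqref{eq:paste} on $[t,T]$, with driver $f^{v\circ u^*}$, $I=0$ and $\tilde Y_T=\xi^{v\circ u^*}$. For all $p,\lambda\ge1$ and all $n$,
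\begin{align*}
\Prob[|\tilde Y|_\infty\ge\lambda]\le\Prob[N^*\ge n]+\sum_{j=0}^{n-1}\Prob[|Y^{v_j}|_\infty\ge\lambda]\le Cn^{-1/q}+C_p\,n\lambda^{-2p}.
\end{align*}
The choice $n=\lceil\lambda^p\rceil$ shows that $|\tilde Y|_\infty$ has moments of all orders. By Lemma~\ref{lem:energy}, so does $\int_t^T|\tilde Z_s|^2ds$. Put $(U_s,V_s):=(\tilde Y_{s-},\tilde Z_s)$ for $s\in(t,T]$. On $[0,t]$, let $(U,V)$ be the solution from Proposition~\ref{prop:single} of the equation without barrier that has driver $f^{v\circ u^*}$ and terminal value $Y^v_t$. Then $(U,V)$ is an admissible solution to \eqref{eq:U} for $u^*$, and $U_t=Y^v_t$.\qed

\subsection{Admissibility cannot be omitted}\label{sec:example}
The following example is not used elsewhere. Hitting times of Brownian motion with drift and a time change are used in a similar way in \cite{AIP} to obtain non-uniqueness for quadratic BSDEs.

\begin{prop}
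There are data satisfying \cite[Assumption 4.4]{P}, and hence Assumption~\ref{ass:main}, for which \eqref{eq:sys} has two solutions in the sense of Definition~\ref{def:sol}.
\end{prop}

\noindent\emph{Proof.} Let $d=T=1$ and $a(t):=t/(1-t)$, and define a Brownian motion $B$ on $[0,\infty)$ by $B_{a(t)}:=\int_0^t(1-s)^{-1}dW_s$. Let $\rho$ be the first zero of $R_a:=1+B_a-5a/2$, and put $\tau:=\rho/(1+\rho)$ and $L_t:=(1-t\wedge\tau)^{-1}$. Then $a(\tau)=\rho$, the process $L$ is continuous and non-decreasing, $L_1=1+\rho$, and $\int_0^1L_t^2dt=1+2\rho$. We take
\begin{align*}
\xi^u=0,\qquad f^u(t,y,z)=L_tz,\qquad c^v=1.
\end{align*}

Let $0<\mu\le5/2$ and $|\zeta|\le(5/2-\mu)L$. By It\^o's formula, $\mcE(\zeta*W)_t\exp(\mu R_{a(t\wedge\tau)}+\mu^2a(t\wedge\tau)/2)$ is a positive local supermartingale. Hence
\begin{align}\label{eq:ex}
\E\big[\mcE(\zeta*W)_1\,e^{\mu^2\rho/2}\big]\le e^\mu.
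\end{align}
Let $q':=1.01$. The case $\mu=5/2$ shows that $L_1$ has all moments and that $\E[\exp(q'\int_0^1L_t^2dt)]<\infty$. For $|\eta|,|\zeta|\le L$ we have
\begin{align*}
\E^{\Q^\eta}\big[\mcE(\zeta*W^\eta)_1^{q'}\big]=\E\Big[\mcE((\eta+q'\zeta)*W)_1\,e^{\frac{q'(q'-1)}2\int_0^1\zeta_t^2dt}\Big],
\end{align*}
which is bounded by \eqref{eq:ex} with $\mu=1/4$, because $1+q'\le9/4$ and $q'(q'-1)\le1/32$. The other conditions of \cite{P} hold, in the notation used there, with $\Lambda=0$, $\bar K^{\vecv,\vecv',k,p}=0$ and $\bar K^{v,p}_t=\E[L_1^p|\mcF_t]$, by the inequalities of Jensen and Doob.

The zero family is a solution. To find another, note that $g(a,x):=xe^{3x/2+9a/8}$ satisfies $g_a+\frac12g_{xx}=\frac32g_x$, so that $dg(a,R_a)=g_x(a,R_a)(dB_a-da)$. Put
\begin{align*}
Y_t:=g\big(a(t\wedge\tau),R_{a(t\wedge\tau)}\big),\qquad Z_t:=\ett_{\{t<\tau\}}L_t\,g_x\big(a(t),R_{a(t)}\big).
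\end{align*}
Then $dY_t=-L_tZ_tdt+Z_tdW_t$, with $Y\ge0$, $Y_0=e^{3/2}$ and $Y_1=0$. A Gaussian computation gives
\begin{align*}
\E[g_x(a,R_a)^2]=e^{9a/4}\,\E\big[(1+\tfrac32R_a)^2e^{3R_a}\big]\le C(1+a)^2e^{-3a/4}.
\end{align*}
Thus $a\mapsto\|g_x(a,R_a)\|_2$ is integrable and square integrable on $[0,\infty)$. It follows that $Z\in\mcH^2$ and, by the inequalities of Doob and Minkowski, that $Y\in\mcS^2$. Assign $(Y,Z,0)$ to the empty control and $(0,0,0)$ to all other controls. The empty control is never of the form $v\circ(t,b)$, so $h^v=0$ and $S^v=-1$ for all $v$. This is a second solution.\qed

\section{Application to robust impulse control}\label{sec:robust}
Let $A\subset\R^d$ be compact and let $\mcA$ be the set of progressively measurable, $A$-valued processes. The state has volatility $\sigma(t,x)$ and drift $\tilde a(t,x)+\sigma(t,x)\breve a(t,x,\alpha)$, where $x$ is a c\`adl\`ag path in $\R^d$. This form includes the block structure of \cite[Section 5]{P}. The coefficients are measurable and depend only on the path up to time $t$. We write $|x|_t:=\sup_{s\le t}|x_s|$.

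For $u\in\mcU^f$, let $X^0$ solve $dX_t=\tilde a(t,X)dt+\sigma(t,X)dW_t$ with $X_0=x_0$. Let $X^j$ agree with $X^{j-1}$ before $\tau_j$ and solve the same equation afterwards, starting from $X^j_{\tau_j}=\Gamma(\tau_j,X^{j-1},\beta_j)$. Put $X^u:=X^N$. For $\alpha\in\mcA$, let $\Q^{u,\alpha}:=\Q^\zeta$ and $W^{u,\alpha}:=W^\zeta$ with $\zeta_t=\breve a(t,X^u,\alpha_t)$. Under $\Q^{u,\alpha}$, the process $X^u$ is a weak solution of the equation controlled by $(u,\alpha)$. The reward is
\begin{align*}
J(u,\alpha):=\E^{\Q^{u,\alpha}}\Big[\int_0^T\phi(t,X^u_t,\alpha_t)dt+\psi(X^u_T)-\sum_{j=1}^N\ell(\tau_j,X^{j-1}_{\tau_j},\beta_j)\Big]\in[-\infty,\infty).
\end{align*}

\begin{ass}\label{ass:sde}
\begin{enumerate}[(i)]
\item For some $K_\Gamma>0$ we have $|\Gamma(t,x,b)|\le K_\Gamma\vee|x_t|$, and
\begin{align*}
|\Gamma(t,x,b)-\Gamma(t',x',b')|\le C\Big(\int_0^{t\wedge t'}|x_s-x'_s|ds+|x_t-x'_{t'}|+(|t-t'|+|b-b'|)(1+|x|_t+|x'|_{t'})\Big).
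\end{align*}
\item The function $\sigma$ is bounded, $|\tilde a(t,x)|+|\breve a(t,x,\alpha)|\le k_L(1+|x|_t)$, and $\breve a$ is continuous in $\alpha$. Both $\tilde a(t,\cdot)$ and $\sigma(t,\cdot)$ are Lipschitz for $|\cdot|_t$, uniformly in $t$. For all $t$ and all measurable $\hat\alpha:[0,T]\to A$,
\begin{align*}
\int_0^t|\tilde a(s,x)-\tilde a(s,x')|ds&\le C\int_0^t|x_s-x'_s|ds,\\
\int_0^t\big(|\sigma(s,x)-\sigma(s,x')|^2+|\breve a(s,x,\hat\alpha_s)-\breve a(s,x',\hat\alpha_s)|^2\big)ds&\le C\int_0^t|x_s-x'_s|^2ds.
\end{align*}
\item The rewards $\phi$ and $\psi$ are Borel, locally Lipschitz and of polynomial growth in the state, uniformly in $(t,\alpha)$, and $\phi$ is continuous in $\alpha$. The cost $\ell$ is continuous and $\ell\ge\delta>0$.
\item\label{s:T} For $v\in\mcV$ and $(T,\beta)\in\mcI$ we have $\psi(X^v_T)\ge\psi(X^{v\circ(T,\beta)}_T)-\ell(T,X^v_T,\beta)$.
\end{enumerate}
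\end{ass}

The first three conditions follow from \cite[Assumption 5.1]{P}. Condition (\ref{s:T}) is not listed there. It is the barrier condition at time $T$, so it holds whenever the system has a solution, which is the hypothesis of \cite[Theorem 5.14]{P}.

Functional Lipschitz equations have pathwise unique solutions \cite[Chapter V, Theorem 7]{Pr}. Hence $X^u$ is well defined and, by induction over the interventions, $X^u$ and $X^{u'}$ agree up to time $t$ on $\{u(t)=u'(t)\}$.

\subsection{Two preliminary estimates}
The second half of the following proof is the classical argument of Bene\v s \cite{Be}, which is also used in \cite{P}.

\begin{lem}\label{lem:benes}
The processes $L^u_t:=k_L(1+|X^u|_t)$, $u\in\mcU^f$, satisfy Assumption~\ref{ass:L}.
\end{lem}

\noindent\emph{Proof.} Let $\chi:\R^d\to\R$ be a smooth, non-decreasing function of $|x|$ that is constant for $|x|\le K_\Gamma$ and satisfies $\chi(x)\ge|x|$, with equality for large $|x|$. Its first two derivatives are bounded, and interventions do not increase $\chi(X^u)$. Let $\zeta$ be bounded with $|\zeta|\le2L^u$. It\^o's formula between the interventions gives
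\begin{align*}
\chi(X^u_t)\le C+C\int_0^t|X^u|_sds+M_t,\qquad M_t:=\int_0^t\nabla\chi(X^u_s)\sigma(s,X^u)dW^\zeta_s.
\end{align*}
By Gr\"onwall's lemma, $|X^u|_T\le C(1+|M|_\infty)$. Since $\langle M\rangle_T\le C$, the variable $|M|_\infty$ has Gaussian tails under $\Q^\zeta$. So there is an $\varepsilon>0$ with $\E^{\Q^\zeta}[\exp(\varepsilon T(L^u_T)^2)]\le C$ for all such $u$ and $\zeta$. In particular, $L^u_T$ is tame.

Choose $q'\in(1,2]$ with $q'(q'-1)\le2\varepsilon$. For bounded $\zeta$ with $|\zeta|\le L^u$ and $\lambda\in\{q',1-q'\}$,
\begin{align*}
\E\big[\mcE(\zeta*W)_T^\lambda\big]=\E^{\Q^{\lambda\zeta}}\Big[e^{\frac{q'(q'-1)}2\int_0^T|\zeta_s|^2ds}\Big]\le C.
\end{align*}
For general $\zeta$ with $|\zeta|\le L^u$, the exponentials of $\zeta\ett_{\{|\zeta|\le m\}}$ converge in probability to that of $\zeta$. The bounds persist by Fatou's lemma, and the mean remains one by uniform integrability.\qed

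\begin{lem}\label{lem:flow}
If $v^n\approx w^n$, then
\begin{align*}
\int_0^T|X^{v^n}_t-X^{w^n}_t|^2dt+\sup_{t\in[0,T]}\big|X^{v^n}_{t\vee\bar\tau(v^n)}-X^{w^n}_{t\vee\bar\tau(w^n)}\big|\to0\quad\text{in every }L^p.
\end{align*}
\end{lem}

\noindent\emph{Proof.} All the variables involved are tame, so convergence in probability suffices. On $\{N^n=j\}$ each control coincides with its first $j$ interventions. By tightness, we may thus assume that the number of interventions is a constant $j$. We use induction on $j$, the case $j=0$ being trivial, and suppress $n$.

Let $\tau$ and $\tau'$ be the last intervention times of the two controls, and let $\rho:=\tau\vee\tau'$. Let $X,X'$ be the states under the first $j-1$ interventions and $\tilde X,\tilde X'$ the states under all $j$. By BDG, the oscillations of $X,\tilde X$ on $[\tau,\rho]$ and of $X',\tilde X'$ on $[\tau',\rho]$ tend to $0$. The induction hypothesis gives $X_\rho-X'_\rho\to0$, and so $X_\tau-X'_{\tau'}\to0$. The condition on $\Gamma$ now gives $\tilde X_\tau-\tilde X'_{\tau'}\to0$, whence
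\[
\sup_{t\le\rho}|\tilde X_{t\vee\tau}-\tilde X'_{t\vee\tau'}|\to0.
\]
With $D:=\tilde X-\tilde X'$, we have in particular $D_\rho\to0$. Also, $\int_0^\rho|D_t|^2dt\le\int_0^T|X_t-X'_t|^2dt+|\tau-\tau'|\,|D|_\infty^2\to0$. There are no interventions after $\rho$. Hence BDG, the integral Lipschitz conditions and Gr\"onwall's lemma give
\[
\E\Big[\sup_{t\ge\rho}|D_t|^2\Big]\le C\,\E\Big[|D_\rho|^2+\int_0^\rho|D_t|^2dt\Big]\to0,
\]
which completes the induction.\qed

\subsection{The associated system of reflected BSDEs}
Let $H^u(t,z,\alpha):=z\cdot\breve a(t,X^u,\alpha)+\phi(t,X^u_t,\alpha)$. We consider \eqref{eq:sys} with the data
\begin{align}\label{eq:data}
\xi^u:=\psi(X^u_T),\qquad f^u(t,y,z):=H^{*,u}(t,z):=\min_{\alpha\in A}H^u(t,z,\alpha),\qquad c^v(t,b):=\ell(t,\hat X^v_t,b),
\end{align}
where $\hat X^v_t:=\E[X^v_{\bar\tau(v)}|\mcF_t]+X^v_{t\vee\bar\tau(v)}-X^v_{\bar\tau(v)}$. This process is continuous and adapted, and it equals $X^v$ on $[\bar\tau(v),T]$.

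\begin{prop}\label{prop:data}
Under Assumption~\ref{ass:sde}, the data \eqref{eq:data} satisfy Assumption~\ref{ass:main}.
\end{prop}

\noindent\emph{Proof.} Conditions (\ref{a:L}) and (\ref{a:tame}) follow from Lemma~\ref{lem:benes} and polynomial growth, (\ref{a:cost}) is assumed, and (\ref{a:loc}) is inherited from $X^u$. Choosing for $\hat\alpha$ a measurable maximizer of $|\breve a(s,X^v,\cdot)-\breve a(s,X^w,\cdot)|$, we see that
\[
[f^v-f^w]_0^2\le C_m\int_0^T|X^v_t-X^w_t|^2dt\qquad\text{on }\{|X^v|_T\vee|X^w|_T\le m\}.
\]
If $v^n\approx w^n$, then Lemma~\ref{lem:flow} and Doob's inequality show that this integral, $X^{v^n}_T-X^{w^n}_T$ and $|\hat X^{v^n}-\hat X^{w^n}|_\infty$ all tend to $0$ in probability. The suprema of $X^v$ and $\hat X^v$ are tame, and $\psi$ and $\ell$ are uniformly continuous on compact sets. This gives (\ref{a:cont}).\qed

\begin{rem}
In \cite[Section 5.2]{P}, the cost is taken to be $+\infty$ before $\bar\tau(v)$. When $\theta\ge\bar\tau(v)$, the proof of \eqref{eq:key} uses the equation indexed by a control $w$ only on $[\bar\tau(w),T]$, where the two conventions agree. Any admissible solution under that convention therefore coincides with ours on these intervals, and it yields the same pair $(u^*,\alpha^*)$ below.
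\end{rem}

\subsection{An optimal pair}

\begin{thm}
Let Assumption~\ref{ass:sde} hold, and let $(Y^v,Z^v,K^v)_{v\in\mcV}$ be the unique admissible solution to \eqref{eq:sys} with data \eqref{eq:data}. Let $u^*$ and $(v_j)$ be as in Theorem~\ref{thm:main} with $v=\emptyset$ and $t=0$. Let $\alpha^*\in\mcA$ be such that $\alpha^*_s$ minimizes $H^{u^*}(s,Z^{v_j}_s,\cdot)$ for $s\in[\tau^*_j,\tau^*_{j+1})$. Then
\begin{align*}
Y^\emptyset_0=J(u^*,\alpha^*)=\inf_{\alpha\in\mcA}J(u^*,\alpha)=\sup_{u\in\mcU^f}\inf_{\alpha\in\mcA}J(u,\alpha).
\end{align*}
\end{thm}

\noindent\emph{Proof.} The solution exists by Proposition~\ref{prop:data} and Theorem~\ref{thm:main}. Progressively measurable minimizers exist because $H^u$ is continuous in $\alpha$ and $A$ is compact.

Let $(u,\alpha)\in\mcU^f\times\mcA$ and paste along $(\tau_j,\beta_j)_{j\le n}$, with $v=\emptyset$, $\theta=0$ and $k=\infty$. Here $c_j=\ell(\tau_j,X^{j-1}_{\tau_j},\beta_j)$, and $\tilde Z_s$ does not depend on $n$ for $s<\tau_n$. Equation \eqref{eq:paste} becomes
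\begin{align*}
\tilde Y_{\tau_n}+\int_0^{\tau_n}\phi(s,X^u_s,\alpha_s)ds-\Sigma_{\tau_n}&=Y^\emptyset_0+\int_0^{\tau_n}\tilde Z_sdW^{u,\alpha}_s-I_{\tau_n}\\
&\quad+\int_0^{\tau_n}\big(H^u(s,\tilde Z_s,\alpha_s)-H^{*,u}(s,\tilde Z_s)\big)ds.
\end{align*}
The stochastic integral has mean zero under $\Q^{u,\alpha}$, because $\int_0^{\tau_n}|\tilde Z_s|^2ds$ has moments of all orders. Let $J_n$ be the $\Q^{u,\alpha}$-expectation of the left side, and let $u^\circ$ be $u$ without its interventions at time $T$. By \eqref{eq:end}, the sequence $\tilde Y_{\tau_n}$ is tame and eventually equals $\psi(X^{u^\circ}_T)$. Monotone convergence for the costs and Assumption~\ref{ass:sde}.(\ref{s:T}) then give
\[
\lim_{n\to\infty}J_n=J(u^\circ,\alpha)\ge J(u,\alpha).
\]

For arbitrary $u$, let $\alpha_s$ minimize $H^u(s,\tilde Z_s,\cdot)$. The last integral vanishes and $I\ge0$, so $J(u,\alpha)\le Y^\emptyset_0$. For $u=u^*$ we have $I=0$ and $u^\circ=u$. Hence $J(u^*,\alpha)\ge Y^\emptyset_0$ for every $\alpha$, with equality for $\alpha=\alpha^*$.\qed

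\end{document}
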